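# The typical VC dimension and the multifractal spectrum of the Ising perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $p\approx\gamma N$ independent Gaussian patterns cuts the coupling space $\{\pm1\}^N$ of a perceptron without threshold into $2^p$ cells. We prove that empty cells first appear at a sharp loading $\gamma_{VC}>0$, so that the typical VC dimension is $(\gamma_{VC}+o(1))N$. The quenched mass exponent $\tau(q)$ converges for all $q\ge0$ at every loading. For $q<0$ it has a finite limit below $\gamma_{VC}$ and equals $-\infty$ above. The non-negative part of the multifractal spectrum and the growth rate of the number of non-empty cells converge as well. No assumption about replica symmetry is made. The limits are proved to exist but are not evaluated.

## I. Introduction

Two numbers measure what a perceptron can do with random inputs. The storage capacity says how many inputs can be given *random* outputs [1]. The typical Vapnik–Chervonenkis (VC) dimension says how many can be given *all* outputs. For continuous couplings both follow from Cover's count of dichotomies [2]. For Ising couplings no such count is available.

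The first number is now well understood. The capacity $0.833$ predicted by Krauth and Mézard [3] was established after a long series of bounds and sharp threshold results [4–6]. Variational formulas for the free energy at positive temperature have also been found [7]. These results concern an output sequence chosen independently of the inputs.

The second number depends on the worst of exponentially many output sequences. Building on [8], Weigt and Engel [9] described all of them at once by the multifractal spectrum of the cells in coupling space, which they computed with replicas. They hoped to read the typical VC dimension off the negative moments of the cell sizes, but in their calculation these diverge at every loading. Mertens and Engel [10] argued that the true divergence should set in at the typical VC dimension, and estimated the latter numerically as $N/2$. To our knowledge it has remained open whether this dimension divided by $N$ has a limit, and whether the quenched spectrum exists.

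In this paper we settle both questions for Gaussian patterns. The difficulty is that the output is chosen after the patterns and against the couplings. We show that such a choice can be imitated by planting a finite-rank structure that is almost invisible in the pattern matrix. A structure of this kind can be copied to larger systems.

Several ingredients have a history. Conditioning on matrix–vector products is Bolthausen's technique [11], and Lemma 1 is akin to the reduction of low-degree polynomials to message passing in [12]. The gain in concentration from nearly orthogonal configurations is due to Subag [13], and quiet planting to [14]. Sizes $N$ and $mN$ are compared by interpolation, as in [15] and, without convexity, in [16]. Overlaps are controlled with side information as in [17].

The paper is organized as follows. Section II gives the formalism and the results. Sections III and IV construct and copy the planted models. Section V treats soft constraints, and Section VI the Ising perceptron itself. A summary concludes.

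## II. General formalism

The patterns are the rows of a $p\times N$ matrix $G$ with independent $N(0,1/N)$ entries. Its law is denoted by $\mathbb P$. For an output sequence $\sigma\in\{\pm1\}^p$ let
$$\mathcal N(\sigma)=\#\{J\in\{\pm1\}^N:\ \sigma\circ GJ>0\},\qquad s(\sigma)=N^{-1}\log\mathcal N(\sigma).$$
Here $\circ$, inequalities and positive or negative parts of vectors are taken coordinatewise. As in [9], the cell size, the crowding index and the mass exponent are defined by
$$P(\sigma)=2^{-N}\mathcal N(\sigma)=2^{-N\alpha(\sigma)},\qquad \tau_N(q)=-N^{-1}\log_2\sum_\sigma P(\sigma)^q .$$
An empty cell contributes $0$ to the sum if $q\ge0$ and $+\infty$ if $q<0$. Given an infinite sequence of patterns, the typical VC dimension $d_N$ is the largest $p$ for which the first $p$ patterns leave no cell empty.

**Theorem 1.** *Let $p/N\to\gamma\in(0,\infty)$. For every Lipschitz function $\phi$,*
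$$\Lambda_N(\phi)=\frac1N\log\Big(e^{N\phi(0)}+\sum_{\sigma:\,\mathcal N(\sigma)\ge1}e^{N\phi(s(\sigma))}\Big)$$
*converges in probability to a constant depending only on $\gamma$ and $\phi$. So do $\max_\sigma s(\sigma)$ and $\tau_N(q)$ for every $q\ge0$. For each $\alpha\in[0,1]$,*
$$N^{-1}\log_2\big(1+\#\{\sigma:|\alpha(\sigma)-\alpha|\le\epsilon\}\big)$$
*converges in probability to a constant $f(\alpha)$ as first $N\to\infty$ and then $\epsilon\to0$.*

The case $q=0$ gives the growth rate of the number of realizable dichotomies.

**Theorem 2.** *There is a constant $\gamma_{VC}\in(0,1]$ such that $d_N/N\to\gamma_{VC}$ in probability. Let $p/N\to\gamma>0$.*

*(a) If $\gamma<\gamma_{VC}$, then $\tau_N(q)$ converges in probability to a finite constant for every $q<0$, and $\min_\sigma s(\sigma)$ converges in probability to a constant $s_{\min}(\gamma)>0$. The function $s_{\min}$ is continuous and tends to zero at $\gamma_{VC}$.*

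*(b) If $\gamma>\gamma_{VC}$ and $\epsilon>0$, then with probability tending to one at least $2^{(\gamma-\gamma_{VC}-\epsilon)N}$ cells are empty. In particular $\tau_N(q)=-\infty$ for all $q<0$.*

By [6], $\gamma_{VC}$ is at most the capacity $0.833\ldots$. We do not use this fact.

Throughout, $p\le\bar\gamma N$ for a fixed $\bar\gamma\ge1$, on which constants may depend. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $a^\pm=\max(\pm a,0)$. Unless another law is specified, $B$ and $B'$ are fresh samples of $\mathbb P$. We fix $C_0$ with $\mathbb P(\|G\|>C_0)\le e^{-N}$.

The symbols $\mathcal H$ and $\mathcal D$ denote Shannon entropy and relative entropy, both divided by $N$. We use the Gaussian Poincaré inequality, hypercontractivity, and Talagrand's inequality [18]: any law $\mathbb Q$ can be coupled to $\mathbb P$ so that
$$\mathbb E|G-G'|^2\le2\mathcal D(\mathbb Q\|\mathbb P).\tag{1}$$
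The same holds on any subspace of matrices. Maximizers, eigenvectors and couplings are always chosen measurably.

## III. Exploring the patterns

A *query* is a vector $(u,v)\in\mathbb R^p\oplus\mathbb R^N$, and its answer is $(G^Tu,Gv)$. An *exploration* of length $k$ makes $k$ queries, each depending on earlier answers and on independent random seeds. Its transcript $\mathcal F$ consists of the seeds and the answers.

Let $\Pi_1$ and $\Pi_2$ project onto the orthogonal complements of the queried $u$'s and $v$'s, and put $\Pi=\Pi_1\oplus\Pi_2$. Given $\mathcal F$, the matrix $G-\Pi_1G\Pi_2$ is known, and under $\mathbb P$ the rest is distributed as $\Pi_1B\Pi_2$.

A *density matrix* is a positive semidefinite matrix on $\mathbb R^{p+N}$ of trace at most one. For a $p\times N$ matrix $\Delta$ we put $\hat\Delta=\begin{pmatrix}0&\Delta\\ \Delta^T&0\end{pmatrix}$.

### A. Stable density matrices

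**Lemma 1.** *For all $C_1,\epsilon>0$ there is a $k$ with the following property. If $\rho(G)$ is a density matrix with $|\rho(G)-\rho(G')|\le C_1\|G-G'\|^{1/2}$, then some exploration of length $k$ achieves $\mathbb E\|\Pi\rho(G)\Pi\|\le\epsilon$ under $\mathbb P$.*

*Proof.* Consider families of maps $M(G)$ with values in Euclidean spaces, where all dimensions may vary. Call a family *tame* if for every $\epsilon$ there is a $C$ such that each member is within $\epsilon$ in $L^2(\mathbb P)$ of a map $M'$ satisfying
$$|M'|\le C,\qquad |M'(G)-M'(G')|\le C\|G-G'\|^{1/2}.$$

The operator $\mathsf TM(G)=\mathbb E_BM(G/2+\sqrt3B/2)$ preserves tameness. It multiplies the Hermite component of degree $j$ by $2^{-j}$. By Weierstrass' theorem, truncation at degree $d$ is a norm limit of polynomials in $\mathsf T$, so it also preserves tameness.

Put $\nabla=N^{-1/2}\partial_G$. The operator $\nabla\mathsf T$ is bounded on $L^2$. By Gaussian integration by parts and Bessel's inequality it preserves the two bounds above, up to a constant. On polynomials of degree at most $d$, the inverse of $\mathsf T$ is a polynomial in $\mathsf T$. Hence the derivatives of a tame family of polynomials of bounded degree form a tame family.

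We prove the following claim by induction on $d$. *For a tame family of matrices $M(G)$ with $p+N$ columns, polynomial of degree at most $d$, explorations of bounded length make $\mathbb E\|M\Pi\|$ uniformly as small as desired.* For $d=0$ one queries the leading singular vectors.

For the induction step let $M_\iota$ be the entries of $M$, and stack the matrices $\widehat{\nabla M_\iota}$ vertically into $M^\flat$. This family is tame and of degree at most $d-1$. We can therefore explore so that $\mathbb E\|M^\flat\Pi\|\le\delta$. We show that $\Gamma=M^TM$ is then almost determined by $\mathcal F$.

Put $X_{ab}=\Pi\,\widehat{\nabla\Gamma_{ab}}\,\Pi$. The derivative of $M\mapsto M^TM$ has norm at most $2|M|$, so
$$\Sigma:=\sum_{a,b}X_{ab}^2\preceq4|M|^2\,\Pi(M^\flat)^TM^\flat\Pi .$$
For independent standard normal variables $\Xi_{ab}$, Wick's formula gives
$$\mathbb E_\Xi\Big\|\sum\Xi_{ab}X_{ab}\Big\|^4\le3\operatorname{tr}\Sigma^2\le3\|\Sigma\|\operatorname{tr}\Sigma .$$
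Hypercontractivity now yields $\mathbb E\|\sum\Xi_{ab}X_{ab}\|\le C\sqrt\delta$.

Observe $O=\vartheta\Gamma+\Xi/\sqrt N$, where $\vartheta$ is large. Given $(\mathcal F,O)$, the unexplored part of $G$ has density $\psi\propto\exp(-N|O-\vartheta\Gamma|^2/2)$ with respect to its Gaussian law. The Gaussian covariance identity reads
$$\operatorname{Cov}(g,\psi)=\frac1N\int_0^1\mathbb E\,\partial g(G_r)\cdot\partial\psi(G)\,dr,$$
where $G_r$ is $r$-correlated with $G$. By Kantorovich duality, the transport distance between the two laws in operator norm is thus at most $N^{-1}\mathbb E_\psi\|\partial\log\psi\|$. Here $N^{-1}\partial\log\psi=\vartheta\sum\Xi_{ab}\Pi_1\nabla\Gamma_{ab}\Pi_2$.

So there is a matrix $G'$ whose law given $(\mathcal F,O)$ is that of $G$ given $\mathcal F$, and
$$\mathbb E\|G-G'\|\le C\vartheta\sqrt\delta .$$
By tameness, $\mathbb E|\Gamma(G)-\Gamma(G')|$ tends to zero uniformly with $\vartheta\sqrt\delta$. Moreover $\mathbb E\|\Gamma(G)-O/\vartheta\|\le C/\vartheta$.

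Put $\bar\Gamma=\mathbb E[\Gamma|\mathcal F]$, which equals $\mathbb E[\Gamma(G')|\mathcal F,O]$. By Jensen's inequality, $\mathbb E\|\Gamma-\bar\Gamma\|$ is as small as desired if we choose first $\vartheta$ and then $\delta$. After querying the $j$ leading eigenvectors of $\bar\Gamma$ we have $\|M\Pi\|^2\le\|\Gamma-\bar\Gamma\|+\operatorname{tr}\bar\Gamma/j$. This proves the claim.

Finally, $\mathbb E|\rho(G)-\rho(\sqrt{1-t}\,G+\sqrt tB)|^2\le C\sqrt t$. Hence $\rho$ is uniformly approximated in $L^2$ by its Hermite truncations, to which the claim applies. ∎

### B. Saturation

Now let $G$ have law $\mathbb P$ conditioned on $\|G\|\le C_0$. Let $X$ be a finite-valued random variable with $\mathcal H(X)\le K$, depending on $G$ in any way. Explorations may use $X$, which becomes part of the transcript.

The *information* $\mathcal I(\mathcal T)$ of an exploration $\mathcal T$ is the relative entropy $\mathcal D$ of its transcript with respect to the situation in which $G\sim\mathbb P$ is independent of $X$. By data processing,
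$$\mathcal I(\mathcal T)\le\mathcal H(X)-\mathcal H(X|G)+o(1).\tag{2}$$

Pass to a subsequence along which, for each $k$, the supremum of $\mathcal I$ over explorations of length $k$ converges. The limits increase to some $\mathcal I_\infty\le K$. A sequence of explorations of bounded length is *$\eta$-saturated* if $\liminf\mathcal I\ge\mathcal I_\infty-\eta$. Such sequences exist for every $\eta>0$, and adding queries preserves saturation. Let
$$G^{\mathcal T}=G-\Pi_1G\Pi_2+\Pi_1B\Pi_2$$
be the matrix with its unexplored part resampled.

A *free energy with constant $\beta$* is a function $\Psi(G)=N^{-1}\log\int e^{Nh_y(G)}\pi(dy)$. Here $\pi$ is a finite measure, $h_y(0)$ is bounded in $y$, and
$$|h_y(G+\Delta)-h_y(G)|\le\beta(\operatorname{tr}\hat\Delta^2\rho_y)^{1/2}$$
for some density matrices $\rho_y$. Such a function is $\beta$-Lipschitz in operator norm. The next lemma says that the unexplored part of $G$ cannot lower it.

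**Lemma 2.** *Let $\mathcal T$ be $\eta$-saturated, and let $\Psi$ be a free energy with constant $\beta$, possibly depending on the transcript. Then*
$$\limsup\mathbb E\big(\Psi(G^{\mathcal T})-\Psi(G)\big)^+\le\beta\sqrt{2\eta}.$$

*Proof.* Given $\mathcal F$, the variance of $\Psi(G^{\mathcal T})$ is at most $\beta^2/N$. We may therefore replace $G^{\mathcal T}$ by any $G'$ with the same conditional law.

Fix $\epsilon>0$. For a probability measure $\mu$ put $\rho_\mu=\int\rho_y\,d\mu$. Let $\mu_G$ maximize
$$\int h_y(G)\,d\mu-\mathcal D(\mu\|\pi)-\epsilon|\rho_\mu|^2,$$
and put $\rho(G)=\rho_{\mu_G}$. The maximum is at least $\Psi(G)-\epsilon$. By concavity, any other $\mu$ falls short of the maximum by at least $\epsilon|\rho_\mu-\rho(G)|^2$. Adding this inequality for two matrices gives $\epsilon|\rho(G)-\rho(G')|^2\le\beta\|G-G'\|$. Using $\mu_G$ as a trial measure gives
$$\Psi(G+\Delta)\ge\Psi(G)-\epsilon-\beta\big(\operatorname{tr}\hat\Delta^2\rho(G)\big)^{1/2}.\tag{3}$$

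Apply Lemma 1 to $B\mapsto\rho(G^{\mathcal T})$ conditionally on $\mathcal F$, and regard $B-\Pi_1B\Pi_2$ as a seed. We obtain a bounded number of further queries to $G^{\mathcal T}$ after which the new projection $\Pi'$ satisfies $\mathbb E\|\Pi'\rho(G^{\mathcal T})\Pi'\|\le\epsilon$.

We run these queries on $G$ in the following way. Each query reveals the component $A_j$ of $G$ in a new subspace, orthogonal to the previous ones. Given the past, couple $A_j$ by (1) to an exactly Gaussian $A_j'$, using a new seed. Then choose the next query as if $A_j'$ had been revealed. At the end couple the unexplored remainder in the same way. The primed components, together with $G-\Pi_1G\Pi_2$, form a matrix $G'$ with the conditional law of $G^{\mathcal T}$.

Write $G-G'=\Delta_1+\Delta_2$, where $\Delta_2=\Pi_1'\Delta_2\Pi_2'$ comes from the remainder. What we have performed is a continuation of $\mathcal T$ of bounded length. By the chain rule and saturation, the conditional relative entropies $\mathcal D$ of the $A_j$ have expected sum at most $\eta+o(1)$. That of the remainder has expectation at most $K+o(1)$. Hence
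$$\mathbb E|\Delta_1|^2\le2\eta+o(1),\qquad \mathbb E|\Delta_2|^2\le2K+o(1).$$
By (3),
$$\Psi(G')-\Psi(G)\le\beta|\Delta_1|+\epsilon+\sqrt2\,\beta|\Delta_2|\,\|\Pi'\rho(G')\Pi'\|^{1/2}.$$
Take expectations, and let $N\to\infty$ and then $\epsilon\to0$. ∎

## IV. Planted models

### A. Quiet planting

*Labels* are matrices $w=(U,Y;V,Z)$ with $U,Y\in\mathbb R^{p\times k}$ and $V,Z\in\mathbb R^{N\times k}$. Row $\mu$ carries the label $w_\mu=(U_\mu,Y_\mu)$, and column $i$ carries $(V_i,Z_i)$. Define
$$\mathbb P_w(dG)\propto e^{H_w(G)}\mathbb P(dG),\qquad H_w(G)=-\tfrac12|GV-Y|^2-\tfrac12|G^TU-Z|^2 .$$
This law is Gaussian, with covariance dominated by that of $\mathbb P$. Its mean $D$ solves
$$ND+UU^TD+DVV^T=YV^T+UZ^T.\tag{4}$$
A sample can be written as
$$T_wB=D+LBR,\qquad L=(I+UU^T/N)^{-1/2},\quad R=(I+VV^T/N)^{-1/2},$$
plus an error of size $O(N^{-1/2})$ in every $L^r$. Indeed, the two covariances differ only on a space of dimension at most $k^2$.

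**Lemma 3.** *Let $w,w'$ be random labels with $|w|,|w'|\le K\sqrt N$ and $|w-w'|\le\delta\sqrt N$. Then $\|T_wB-T_{w'}B\|\le C\delta(1+\|B\|)$. The relative entropies $\mathcal D$ of the mixtures $\mathbb E\,\mathbb P_w$ and $\mathbb E\,\mathbb P_{w'}$ with respect to $\mathbb P$ differ by at most $C\delta+o(1)$. The constant $C$ depends only on $K$ and $k$.*

*Proof.* The matrices $D,L,R$ are Lipschitz functions of $w/\sqrt N$ on bounded sets, which gives the first claim. Next,
$$N^{-1}|H_w(G)-H_{w'}(G')|\le C(\delta+\|G-G'\|)(1+\|G\|+\|G'\|)^2.$$
By Jensen's inequality the logarithms of the normalizing constants differ by at most $C\delta N$. The displayed bound therefore also holds for the log-densities of the mixtures. Integrate it over the coupling given by the first claim. ∎

**Lemma 4.** *In the setting of Section III B, fix $t\in(0,1)$ and $\eta>0$. There is an $\eta$-saturated exploration $\mathcal T$, which may include any bounded number of prescribed queries, such that $G^*=\sqrt{1-t}\,G^{\mathcal T}+\sqrt tB'$ satisfies*
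$$\limsup\mathcal D(G^*\|\mathbb P)\le2\eta,\qquad \mathcal H(X|G^*)\ge\mathcal H(X|G)-o(1).$$
*Moreover there are random labels $w$, with $k$ bounded and $|w|=O(\sqrt N)$ with probability tending to one, such that $G^*$ has law $\mathbb P_w$ given $(X,w)$.*

*Proof.* Take an $\eta$-saturated $\mathcal T_1$ that includes the prescribed queries. Continue it to an $\eta'$-saturated $\mathcal T$, where $\eta'$ is chosen below. Let $\mathbb Q_1$ and $\mathbb Q$ be the laws of the corresponding matrices $G^*$, and let $\mathcal L_1=d\mathbb Q_1/d\mathbb P$.

The likelihood ratio of $(X,\text{seeds},G^{\mathcal T})$ with respect to the independent situation is that of the transcript. Data processing and (2) give the bound on $\mathcal H$. They also give $\mathcal D(\mathbb Q\|\mathbb Q_1)\le\mathcal I(\mathcal T)-\mathcal I(\mathcal T_1)$. Thus
$$\mathcal D(\mathbb Q\|\mathbb P)\le\eta+o(1)+N^{-1}\mathbb E\log\mathcal L_1(G^*).\tag{5}$$

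For the projections of $\mathcal T_1$ write $A^\parallel=A-\Pi_1A\Pi_2$. The density $\mathcal L_1(A)$ is the average over transcripts of
$$\exp N\Big(c-\frac{1-t}{2t}\Big|A^\parallel-\frac{G^\parallel}{\sqrt{1-t}}\Big|^2\Big).$$
Here $c$ depends on the transcript and is bounded, because $\|G\|\le C_0$. Replace the exponent by its positive part, and call the resulting average $\tilde{\mathcal L}$. Then $\mathcal L_1\le\tilde{\mathcal L}\le\mathcal L_1+1$.

Since $|\Delta^\parallel|^2\le\operatorname{tr}\hat\Delta^2(I-\Pi)$, the function $A\mapsto N^{-1}\log\tilde{\mathcal L}(\sqrt{1-t}\,A+\sqrt tB')$ is a free energy. Its constant $\beta_1$ does not depend on $\eta'$. At $A=G$ its mean is at most $N^{-1}\log4$, by Jensen's inequality. Apply Lemma 2 to $\mathcal T$, with $B'$ as a seed. The last term in (5) is then at most $\beta_1\sqrt{2\eta'}+o(1)$, and we choose $\eta'$ so that $\beta_1\sqrt{2\eta'}\le\eta$.

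For the last claim, let the columns of $U$ and $V$ be orthonormal bases of the queried spaces, multiplied by $\sqrt{N(1-t)/t}$ and padded with zeros. Given the transcript, $G^*$ has the covariance of $\mathbb P_w$, except for a larger variance on the bounded-dimensional space $\operatorname{range}U\otimes\operatorname{range}V$. Condition on the excess noise and add it to the mean. The resulting mean $D$ satisfies $\Pi_1D\Pi_2=0$ and is bounded with probability tending to one. So (4) can be solved for $Y$ and $Z$ of norm $O(\sqrt N)$. ∎

### B. Copying a planted model

An *array* assigns to every row and column a letter from a fixed finite alphabet. Each letter specifies a label and a *mark*. To *shuffle* the array is to permute, uniformly at random, the rows with equal marks and the columns with equal marks.

Let $\mathbb Q$ be the average of $\mathbb P_w$ over shuffles. Let $\mathbb Q_m$ be the same object for the array repeated $m$ times, which has size $mp\times mN$. Its relative entropy is normalized by $mN$.

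**Lemma 5.** *$|\mathcal D(\mathbb Q_m\|\mathbb P)-\mathcal D(\mathbb Q\|\mathbb P)|\le CN^{-1/24}$, where $C$ depends on the alphabet but not on $m$.*

*Proof.* We first let constants depend on $m$. Divide an $mp\times mN$ Gaussian matrix $A$ into $m\times m$ blocks. The entries of block $(a,b)$ have variance $v_{ab}/N$, where $v_{ab}=(1-u)\delta_{ab}+u/m$. Let $w$ consist of $m$ independent shuffles of the array, one for each block.

Tilt the law of $(w,A)$ by $e^{H_w(A)}$. By symmetry this does not change the law of $w$. Expectations now refer to the tilted law, and $\langle\cdot\rangle$ denotes the posterior average over $w$. Let $\mathcal L$ be the likelihood ratio of $A$, and put $\mathcal K(u)=\mathbb E\log\mathcal L$. Then
$$\mathcal K(0)=mN\mathcal D(\mathbb Q\|\mathbb P),\qquad \mathcal K(1)=mN\mathcal D(\mathbb Q_m\|\mathbb P)+O(\log N).$$
For the second identity, note that a global shuffle gives every block the right letter counts with probability at least $N^{-C}$. So the blockwise density is at most $N^C$ times the global one. The global density has the same distribution under both laws.

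Put $r_\mu=((Y-AV)_\mu,U_\mu)$ and $c_i=(V_i,(Z-A^TU)_i)$, so that $\partial_{\mu i}H=r_\mu\cdot c_i$. Let $\varphi^j$ run over the finitely many vectors obtained by restricting a sum of two coordinates of $r$, possibly equal, to one block of rows.

We also observe $O^j=\sqrt{\lambda_j}\varphi^j+\xi^j$, with standard Gaussian noise $\xi^j$ and $\lambda_j\le1$. This adds $\sum_j(\sqrt{\lambda_j}O^j\cdot\varphi^j-\lambda_j|\varphi^j|^2/2)$ to $H$, with the $O^j$ standard Gaussian under the untilted law. We extend $\mathcal L$, $\mathcal K$ and $\langle\cdot\rangle$ accordingly.

Given $w$, the pair $(A,\xi)$ is Gaussian, and the law of $\log\mathcal L$ does not depend on $w$. The gradients of $\log\mathcal L$ in $A$ and $\xi$ have $L^2$ norms $O(N)$ and $O(\sqrt N)$. The Poincaré inequality gives
$$\operatorname{Var}\log\mathcal L\le CN.\tag{6}$$

Realize $\sqrt{\lambda_j}O^j$ as $\lambda_j\varphi^j$ plus a Brownian motion at time $\lambda_j$, and put $Q_j=|\langle\varphi^j\rangle|^2/N$. By Itô's formula,
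$$d\log\mathcal L=\tfrac N2Q_j\,d\lambda_j+\langle\varphi^j\rangle\cdot dW,\tag{7}$$
where $W$ is the innovation Brownian motion. In particular the observations change $\mathcal K$ by $O(N\max\lambda_j)$.

Let $\bar Q_j(\lambda)$ be the mean of $Q_j$ when all strengths equal $\lambda$. Posterior means are martingales, so $\bar Q_j$ is increasing and bounded. For the same reason, raising $\lambda_j$ by at most $\delta$ changes $Q_j$ in $L^1$ by at most $C(\bar Q_j(\lambda+\delta)-\bar Q_j(\lambda))^{1/2}$. Integrating (7) over an interval of length $\delta$ and using (6), we get
$$\mathbb E|Q_j-\bar Q_j(\lambda)|\le C\big(\bar Q_j(\lambda+\delta)-\bar Q_j(\lambda)\big)^{1/2}+C/(\delta\sqrt N).\tag{8}$$
Take $\delta=N^{-3/8}$. The average of (8) over $\lambda\in[0,N^{-1/8}]$ is then $O(N^{-1/8})$.

From now on all strengths equal $\lambda$. Applying the heat equation to $\mathcal L\log\mathcal L$ gives
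$$\mathcal K'(u)=\operatorname{Cov}(S,\log\mathcal L)+\frac1{2N}\sum_{\mu,i}\dot v_{ab}\,\mathbb E\langle\partial_{\mu i}H\rangle^2,\qquad S=\frac1{2N}\sum_{\mu,i}\dot v_{ab}\big((\partial_{\mu i}H)^2+\partial_{\mu i}^2H\big).\tag{9}$$
Here $a,b$ are the blocks of $\mu,i$, and the matrix $\dot v_{ab}=1/m-\delta_{ab}$ has zero row and column sums. Now $\partial_{\mu i}H=\tilde r_\mu\cdot c_i$, where $\tilde r-r$ is linear in $\sqrt\lambda\,\xi$.

The sum of $\partial_{\mu i}^2H$ over a block of columns is the same for every block, so these terms cancel. Hence $S=\frac N2\sum\dot v_{ab}\operatorname{tr}\mathsf R_a\mathsf C_b$, where
$$\mathsf R_a=N^{-1}\sum_{\mu\in a}\tilde r_\mu\tilde r_\mu^T,\qquad \mathsf C_b=N^{-1}\sum_{i\in b}c_ic_i^T.$$
By symmetry the means of these matrices depend neither on the block nor on $w$, and so can be subtracted. Their fluctuations are $O(N^{-1/2})$ in $L^4$, by the Poincaré inequality and hypercontractivity. Thus $\mathbb ES^2\le C$, and by (6) the covariance in (9) is $O(\sqrt N)$.

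In the second term of (9), replacing $\tilde r$ by $r$ costs $O(N\sqrt\lambda)$. What remains is $\frac N2\sum\dot v_{ab}\mathbb E\operatorname{tr}\mathsf R_a'\mathsf C_b'$, where $\mathsf R_a'$ and $\mathsf C_b'$ are the two-replica overlap matrices. The entries of $\mathsf R_a'$ are fixed linear combinations of the $Q_j$ and of cross terms. To see that the cross terms are controlled too, write the posterior mean as
$$\langle\partial_{\mu i}H\rangle=\langle r_\mu\rangle\cdot\langle c_i\rangle+\big\langle(r_\mu-\langle r_\mu\rangle)\cdot(c_i-\langle c_i\rangle)\big\rangle,$$
or equivalently work directly with two replicas: $\mathsf R_a'=N^{-1}\sum_{\mu\in a}r_\mu^{(1)}r_\mu^{(2)T}$. Its posterior mean is $N^{-1}\sum_{\mu\in a}\langle r_\mu\rangle\langle r_\mu\rangle^T$, which by polarization is a linear combination of the $Q_j$.

Its posterior fluctuations are small as well. Let $\Omega$ be the posterior covariance matrix of one of the vectors $\varphi^j$. The martingale $\langle\varphi^j\rangle$ has increments $\Omega\,dW$ in $\lambda_j$, so $\bar Q_j'(\lambda)\ge\mathbb E|\Omega|^2/N$. On average over $\lambda$ we thus have $\mathbb E|\Omega|^2\le CN^{9/8}$. Every coordinate of $r$, restricted to a block, is half of some $\varphi^j$. For two such vectors $\varphi,\varphi'$ with posterior covariances $\Omega,\Omega'$, the posterior variance of $\varphi^{(1)}\cdot\varphi'^{(2)}/N$ is at most
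$$N^{-2}\big(|\Omega||\Omega'|+\|\Omega\|\,|\langle\varphi'\rangle|^2+\|\Omega'\|\,|\langle\varphi\rangle|^2\big).$$
On average this is $O(N^{-7/16})$.

By symmetry $\mathbb E\mathsf R_a'$ does not depend on $a$, so it can be subtracted. All these overlaps have bounded fourth moments, and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. Hence (8) shows that the second term of (9) is $O(N^{1-1/24})$ on average over $\lambda$. Integrating over $u$ proves the lemma with a constant $C_m$.

To remove the dependence on $m$, put $a(m)=\mathcal D(\mathbb Q_m\|\mathbb P)$. The case $m=2$ shows that $a(2^jm)$ converges as $j\to\infty$, to a limit within $C(mN)^{-1/24}$ of $a(m)$. This limit does not depend on $m$, since $|a(2^jm)-a(2^j)|\le C_m(2^jN)^{-1/24}$. ∎

## V. The soft perceptron

For $\beta>0$ put
$$h(G,\sigma,J)=-\beta N^{-1/2}|(\sigma\circ GJ)^-|,\qquad \Phi_\beta(G,\sigma)=\frac1N\log\sum_Je^{Nh(G,\sigma,J)} .$$
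This is a free energy with constant $\beta$, with $\rho_J=0\oplus JJ^T/N$. It decreases in $\beta$, and $\Phi_\beta(G,\sigma)\ge s(\sigma)$. In this section $\beta$ is fixed and we write $\Phi=\Phi_\beta$.

**Proposition 6.** *Let $p/N\to\gamma>0$ and let $\phi$ be Lipschitz. Then $N^{-1}\log\sum_\sigma e^{N\phi(\Phi(G,\sigma))}$ converges in probability to a constant depending only on $\beta,\phi,\gamma$.*

We treat two problems of the form $F=N^{-1}\mathbb E\log\sum_xe^{Ng(B,x)}$ side by side.

* **(I)** A *base array* over a fixed finite alphabet specifies labels $w_0$ and signs $\sigma$. Here $x=J$ and $g(B,x)=h(T_{w_0}B,\sigma,x)$.
* **(II)** The base array is trivial, $x=\sigma$, and $g(B,x)=\phi(\Phi(B,x))$.

In both problems $g$ is Lipschitz in operator norm, with some constant $b$. By the Poincaré inequality it suffices to study $F$. For any joint law of $(B,x)$, the Gibbs variational principle and (1) give
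$$\mathcal V:=\mathcal H(x|B)+\mathbb Eg(B,x)-b\sqrt{2\mathcal D(B\|\mathbb P)}\le F.\tag{10}$$

### A. Reduction to a finite alphabet

Consider an array whose letters specify a base letter, a coordinate of $x$ where applicable, and a label $w$. Its *planted law* is obtained by shuffling, with the base letters as marks, and then drawing $B$ from $\mathbb P_w$.

**Lemma 7.** *Let $\epsilon>0$. Every sequence of instances of (I) or (II) with $p/N\to\gamma>0$ has a subsequence along which there are such arrays, over one finite alphabet, whose planted laws satisfy $\mathcal V\ge F-\epsilon$.*

*Proof. Step 1: a quiet model.* Condition $G$ on $\|G\|\le C_0$ and draw $x$ with weight $e^{Ng(G,x)}$. Then $F=\mathcal H(x|G)+\mathbb Eg(G,x)+o(1)$.

In problem (I), apply Lemma 4 to $X=x$ with the prescribed query $(0,R_0x)$, where $R_0$ is the matrix $R$ of the base. Then $g(G^{\mathcal T},x)=g(G,x)$.

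In problem (II), take an integer $\ell$ exceeding the Lipschitz constant of $\phi$. The function $\psi(a)=\ell a-\phi(a)$ is increasing. Draw $J^1,\dots,J^\ell$ independently with weights $e^{Nh(G,\sigma,J)}$, and put $X=(\sigma,J^1,\dots,J^\ell)$. Then
$$F=\mathcal H(X|G)+\mathbb E\Big[\sum_ah(G,\sigma,J^a)-\psi(\Phi(G,\sigma))\Big]+o(1).$$
Apply Lemma 4 with the prescribed queries $(0,J^a)$. By Lemmas 2 and 4, replacing $G$ by $G^*$ lowers the right side by at most $C(\sqrt t+\sqrt\eta)+o(1)$. The Gibbs principle for the $J^a$ bounds the new right side above by $\mathcal H(\sigma|G^*)+\mathbb E\phi(\Phi(G^*,\sigma))$.

In both problems we can thus fix $t$ and $\eta$ so that the law of $(G^*,x)$ has $\mathcal V\ge F-\epsilon/2$. Given $(x,w)$, the matrix has law $\mathbb P_w$. The labels have $k$ columns, and $|w|\le K\sqrt N$ with probability tending to one. The numbers $k$ and $K$ are now fixed.

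*Step 2: spreading large labels.* The labels may be concentrated on a few rows. These rows cannot be discarded, because a single pattern can empty a cell. We spread their labels out instead.

Fix a small $\delta$ and then a much smaller $\zeta$. Let $e_1,\dots,e_r$ be a $\delta$-net of the unit sphere of $\mathbb R^{2k}$. Let $S$ consist of the $\lceil\zeta N\rceil$ rows with the longest labels. All other rows have $|w_\mu|\le K/\sqrt\zeta$.

Split $S$ into sets $S_a$ such that $\sigma_\mu w_\mu/|w_\mu|$ is within $\delta$ of $e_a$ on $S_a$. Zero labels are assigned arbitrarily. Put
$$\nu_\mu=\sigma_\mu(1+\lfloor|w_\mu|\rfloor),\qquad \nu^a=\nu1_{S_a}.$$
Set $w'_\mu=\nu_\mu e_a$ on $S_a$, and $w'_\mu=w_\mu$ off $S$.

Choose disjoint sets $S_a'\subset S$ of size $\lfloor|S|/r\rfloor$. Let $O$ be an orthogonal matrix that is the identity off $S$ and maps each non-zero $\nu^a$ to a positive multiple of $\sigma1_{S_a'}$. Treat the columns in the same way, with $1$ in place of $\sigma$, and obtain $O'$.

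We have $|w-w'|\le C(\delta+\sqrt\zeta)\sqrt N$. The labels obtained by applying $(O,O')$ to $w'$ are bounded independently of $N$. Round them to a grid of mesh $\delta$, and call the result $w''$.

Let $\omega$ record the sets $S_a$, the integers $\nu_\mu$ for $\mu\in S$, their analogues for the columns, and the letter counts of the array formed by the base, $x$ and $w''$. If $|w|>K\sqrt N$, let $\omega$ record only that fact. Counting subsets and lattice points gives
$$\mathcal H(\omega)\le C\zeta\log(r/\zeta)+o(1).$$
Conditioning on $\omega$ lowers the average of $\mathcal V$ by at most $\mathcal H(\omega)+b\sqrt{2\mathcal H(\omega)}$. By (10), $\mathcal V$ is bounded above, so the exceptional value of $\omega$ can be excluded. We fix a value that is at least as good as the remaining average. Then $O$ and $O'$ are deterministic.

*Step 3: changing the labels.* We have
$$\mathcal H(x|B)=\mathcal H(x)-\mathbb E\,\mathcal D(B\text{ given }x\,\|\,\mathbb P)+\mathcal D(B\|\mathbb P).\tag{11}$$
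By Lemma 3, the passage from $w$ to $w'$ and the final rounding change $\mathcal V$ by an amount that tends to zero with $\delta$ and $\zeta$. The rotation $B\mapsto OBO'^T$ preserves the entropies. We check that it changes $\mathbb Eg$ by at most $C\sqrt\zeta+o(1)$.

At a cost $C\sqrt\zeta$ we may set the base labels to zero on the exceptional rows and columns. Then $T_{w_0}$ commutes with the rotation. Let $A=T_{w_0}B$, where $B\sim\mathbb P_{w'}$. Since $|O'^TJ-J|\le2\sqrt{\lceil\zeta N\rceil}$ for all $J$, the rotation of the columns costs $C\sqrt\zeta$.

Let $\Pi_S$ project onto the orthogonal complement of the $\nu^a$ in $\mathbb R^S$. It annihilates the row labels. Hence $\Pi_SA$ is centered Gaussian and independent of $A_0=(I-\Pi_S)A$, and $\mathbb E|\Pi_SAJ|^2\le|S|$ for each $J$.

The quantity $|(\sigma\circ z)^-|$ is the distance from $z$ to an orthant, and the contraction $I-\Pi_S$ maps this orthant into itself. Therefore
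$$h(A_0,\sigma,J)-\beta N^{-1/2}|\Pi_SAJ|\le h(A,\sigma,J)\le h(A_0,\sigma,J).$$
By Jensen's inequality, the means of $h$ and of $\Phi$ at $A$ are within $C\sqrt\zeta$ of their means at $A_0$. The same argument compares $OA$ with $OA_0$.

Finally $h(OA_0,\sigma,J)=h(A_0,\sigma,J)$ for all $J$. Indeed, in both cases the rows of $S$ contribute the squared negative parts of the numbers $\nu^a\cdot A_0J/|\nu^a|$. This proves the assertion for (I). For (II) we use in addition that $\Phi$ has variance $O(1/N)$ given $(x,w)$.

It remains to apply an independent uniform permutation that preserves the base letters. This keeps $\mathbb Eg$, does not lower $\mathcal H(x|B)$, and does not raise $\mathcal D(B\|\mathbb P)$. Since $\omega$ fixes the letter counts, the result is the planted law of a single array. ∎

### B. The thermodynamic limit

*Proof of Proposition 6.* We first note that adding at most $\delta N$ rows and columns changes $F$ by at most $C\sqrt\delta$ in problem (I). Give the new rows and columns zero labels, at a cost $C\sqrt\delta$ by Lemma 3. The new columns and the change of normalization affect $h$ by at most $C\sqrt\delta$ times one plus the norm of the matrix, and the entropy by $O(\delta)$. The new rows are independent and centered. They can only lower $\Phi$, and by Jensen's inequality they lower its mean by at most $C\sqrt\delta$.

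In problem (II) the same addition lowers $F$ by at most $C\sqrt\delta$. To see this, draw $\sigma$ from the Gibbs measure of the old matrix, extend it by $+1$, and apply the Gibbs principle. The estimates just given show that $\Phi$ changes by at most $C\sqrt\delta$ in $L^1$.

Now take a sequence of instances with $p/N\to\gamma$. In problem (I) assume also that the letter counts of the base, divided by $N$, converge. Apply Lemma 7 along a subsequence on which $F$ tends to its upper limit. We may assume that the letter frequencies of the resulting arrays converge.

Repeat each array $m$ times, where $m$ depends arbitrarily on $N$. We claim that $\mathcal V$ changes by $o(1)$. In (11), $\mathcal H(x)$ changes by $O(N^{-1}\log N)$, by Stirling's formula. The two relative entropies are controlled by Lemma 5, with and without $x$ among the marks. Only $\mathbb Eg$ remains.

In problem (I), the matrices $L$ differ from the identity by bounded rank. Hence
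$$(T_{w_0}T_wB)J=z+\varsigma\xi+\text{error},$$
where $z$ is deterministic, $\xi$ is standard Gaussian, $\varsigma=|RR_0J|/\sqrt N$, and the error has bounded second moment. It follows that
$$\mathbb Eg=-\beta\Big(\frac1N\sum_\mu\mathbb E\big[(\sigma_\mu z_\mu+\varsigma\xi_\mu)^-\big]^2\Big)^{1/2}+O(N^{-1/2}).$$
Repeating the array repeats $z$ and leaves $\varsigma$ unchanged. This proves the claim for (I).

Pair each instance $(p,N)$ of our subsequence with a far larger instance $(p',N')$ from a subsequence on which $F$ tends to its lower limit. Put $m=\lfloor\min(p'/p,N'/N)\rfloor$. By (10), the repeated instance has $F\ge\limsup F-\epsilon-o(1)$. It differs from the large instance in $o(N')$ rows and columns. Hence $\liminf F\ge\limsup F-\epsilon$.

So $F$ converges in problem (I). Interleaving two sequences shows that the limit depends only on the limiting frequencies.

In problem (II), $\mathbb Eg=\phi(\mathbb E\Phi)+o(1)$, and $\mathbb E\Phi$ is up to $o(1)$ the value of problem (I) with base $(w,\sigma)$. We have just shown that this value has the same limit for the arrays and for their repetitions. The claim therefore holds for (II). The same pairing, which now only adds rows and columns, completes the proof. ∎

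## VI. The Ising perceptron

### A. From soft to hard constraints

We have to remove the softening for all $\sigma$ simultaneously. The statements of this subsection are uniform in $1\le p\le\bar\gamma N$.

Fix $u\in(0,1/2)$. A union bound over $J$ and over sets of rows shows that, with probability tending to one, every $J$ has at most $CN/\log(1/u)$ fields with $|(GJ)_\mu|\le u$. On this event,
$$|(\sigma\circ GJ)^-|\le\eta\sqrt N\quad\Longrightarrow\quad\#\{\mu:\sigma_\mu(GJ)_\mu<u\}\le\Big(\frac C{\log(1/u)}+\frac{\eta^2}{u^2}\Big)N.\tag{12}$$

**Lemma 8.** *For all $\kappa,\epsilon>0$ there is an $\eta>0$ such that the following holds with probability tending to one. Whenever $|(\kappa-\sigma\circ GJ)^+|\le\eta\sqrt N$, the cell $\sigma$ contains a vector within Hamming distance $\epsilon N$ of $J$.*

*Proof.* We first show a Kashin-type bound [19]. For a small $c>0$, with probability tending to one,
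$$|G^Tz|_1+|z|_1\ge c\sqrt N|z|\qquad\text{for all }z\in\mathbb R^p.$$
A unit vector with $|z|_1\le c\sqrt N$ is within $\sqrt c$ of a vector with at most $cN$ non-zero entries. These vectors have a $\sqrt c$-net of size $e^{O(c\log(1/c))N}$. Each point of the net satisfies $|G^Tz|_1\ge\sqrt N|z|/2$, except with probability $e^{-c'N}$ for an absolute $c'>0$. Together with $\|G\|\le C_0$ this proves the bound.

By duality, $aG[-1,1]^N+a[-1,1]^p$ contains the ball of radius $ac\sqrt N$. Put $\eta=ac$. We find $y\in[-1,1]^N$ such that $aGy$ is within $a$ of $\sigma\circ(\kappa-\sigma\circ GJ)^+$ in every coordinate. Then $z=(1-a)J+ay$ satisfies
$$\sigma\circ Gz\ge(1-a)\kappa-a.$$
It remains to round $z$.

We use the partial colouring theorem of Lovett and Meka [20]. Given $v_1,\dots,v_p\in\mathbb R^n$, a point $x_0\in[-1,1]^n$, and $\vartheta$ with $pe^{-\vartheta^2/16}\le n/16$, there is an $x\in[-1,1]^n$ with at least half of its coordinates equal to $\pm1$ and $|v_\mu\cdot(x-x_0)|\le\vartheta|v_\mu|$ for all $\mu$.

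With probability tending to one, $\sum_iG_{\mu i}^4\le4/N$ for all $\mu$. Any $n$ entries of a row then have norm at most $\sqrt2(n/N)^{1/4}$. Iterating the theorem with $\vartheta=4\sqrt{\log(16\bar\gamma N/n)}$, we see that any $n$ columns have a signed sum of maximum norm at most $C(n/N)^{1/5}$.

Now round digit by digit, as in [21]. Write $z_i=J_i(1-2v_i)$ with $0\le v_i\le a$. We may assume that the $v_i$ are dyadic. Starting with the last digit and descending to $j=1$, add $\pm2^{-j}$ to every $v_i$ for which $2^jv_i$ is odd. Use the signs just found for these columns, reversing all of them if necessary so that $\sum v_i$ does not increase.

At most $2^jaN$ coordinates take part in step $j$. The total change of $Gz$ in maximum norm is therefore at most $C\sum_j2^{-j}(2^ja)^{1/5}\le C'a^{1/5}$. The final vertex differs from $J$ in at most $aN$ places. Choose $a$ small. ∎

**Lemma 9.** *For $\delta>0$ there are $K,\theta,c>0$ with the following property for large $N$. Let $\mathcal S\subset\{\pm1\}^N$ have at least $e^{\delta N}$ elements. For each $J\in\mathcal S$ let signs $\sigma_J$ and a vector $b_J\in\mathbb R^p$ be given, with $|(K-b_J)^+|^2\le\theta N$. Then with probability at least $1-e^{-cN}$, at least $e^{-\delta N}|\mathcal S|$ elements of $\mathcal S$ satisfy $b_J+\sigma_J\circ BJ\ge1$.*

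*Proof.* Choose $\zeta<1$ such that each $J$ has at most $e^{\delta N/4}$ vertices $J'$ with $|J\cdot J'|>\zeta N$. Greedily cover half of $\mathcal S$ by disjoint families of size $\lceil e^{\delta N/4}\rceil$, within each of which $|J\cdot J'|\le\zeta N$ for $J\ne J'$. By Markov's inequality it suffices to show that a given family contains a successful $J$, except with exponentially small probability.

Gordon's inequality [22] concerns centered Gaussian arrays $X_{J\mu}$. It says that raising the covariances between different $J$, while keeping those within each $J$, raises the probability that every $J$ has an entry below its prescribed threshold. We may therefore replace $\sigma_J\circ BJ$ by $\sqrt\zeta\,W+\sqrt{1-\zeta}\,W_J$, with independent standard Gaussian vectors $W$ and $W_J$.

Given $W$, the successes are independent. The Gaussian tail bound shows that each has probability at least
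$$\exp\Big(-\epsilon_Kp-C_\zeta|(K-b_J)^+|^2-C_\zeta\sum_\mu\big[(|W_\mu|-K/2)^+\big]^2\Big),$$
where $\epsilon_K\to0$ as $K\to\infty$. Fix $\theta$ with $2C_\zeta\theta\le\delta/16$. For large $K$ we have $\epsilon_Kp\le\delta N/16$, and by Chernoff's bound the last sum exceeds $\theta N$ with probability at most $e^{-\theta N/8}$. Otherwise the whole family fails with probability at most $\exp(-e^{\delta N/8})$. ∎

**Proposition 10.** *For every $\delta>0$,*
$$\lim_{\beta\to\infty}\limsup_{N\to\infty}\ \sup_{p\le\bar\gamma N}\ \Pr\Big(\max_\sigma\big[\Phi_\beta(G,\sigma)^+-s(\sigma)^+\big]>4\delta\Big)=0 .$$

*Proof.* Let $\sigma=\sigma(G)$ be a maximizer, and put $\mathcal S=\{J:|(\sigma\circ GJ)^-|\le\sqrt N/\beta\}$. The other $J$ contribute at most one to $e^{N\Phi_\beta}$. On the event in question we thus have
$$|\mathcal S|\ge e^{N(s(\sigma)^++3\delta)}.\tag{13}$$

Lemma 9 needs noise that is independent of $\sigma$. We find a scale on which this is nearly true. Fix an integer $n$ and scales $t_0\ll t_1\ll\dots\ll t_n\ll1$, chosen starting from $t_n$. Put $G_{-1}=G$ and
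$$G_j=\sqrt{1-t_j}\,G_{j-1}+\sqrt{t_j}\,B_j.$$
The conditional mutual informations $I(\sigma;G_{j-1}|G_j)$ telescope, and their sum is at most $p\log2$. So for some $j\ge1$,
$$I(\sigma;G_{j-1}|G_j)\le\bar\gamma N/n.\tag{14}$$
By reversibility, the left side is the relative entropy of the law of $(\sigma,G_j,G_{j-1})$ with respect to a reference law. Under this law $(\sigma,G_j)$ is unchanged and $G_{j-1}=\sqrt{1-t_j}\,G_j+\sqrt{t_j}\,B$ with fresh $B$.

Take $K,\theta,c$ from Lemma 9, and put
$$b_J=\sqrt{(1-t_j)/t_j}\;\sigma\circ G_jJ,\qquad \mathcal S'=\{J:|(K-b_J)^+|^2\le\theta N\}.$$
Consider the event that $|\mathcal S'|\ge e^{\delta N}$ while fewer than $e^{-\delta N}|\mathcal S'|$ vectors satisfy $\sigma\circ G_{j-1}J\ge\sqrt{t_j}$. Under the reference law it has probability at most $e^{-cN}$. By (14) and the entropy inequality, its true probability is at most $\bar\gamma/(cn)+o(1)$.

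Next, $\mathcal S'$ contains half of $\mathcal S$ with probability tending to one. Given $G$ and $J\in\mathcal S$, we have
$$b_J=a_1t_j^{-1/2}\,\sigma\circ GJ+a_2\xi,$$
with $a_1\in[1/2,1]$, $a_2\le2$ and $\xi$ standard Gaussian. Use (12) with $u=t_j^{1/4}$. The rows with $\sigma_\mu(GJ)_\mu\ge u$ contribute at most $p\,\mathbb E[(K+2|\xi_1|-t_j^{-1/4}/2)^+]^2$ to $\mathbb E|(K-b_J)^+|^2$. The other rows contribute at most $C_K$ times their number, plus $3N/(\beta^2t_j)$.

The total is below $\theta N/4$ if $t_n$ is small and $\beta$ is large in terms of all the scales. Gaussian concentration gives $\Pr(J\notin\mathcal S'\mid G)=o(1)$, and Markov's inequality gives the assertion.

Thus, under (13) and outside an event of probability $\bar\gamma/(cn)+o(1)$, at least $e^{-\delta N}|\mathcal S|/2$ vectors satisfy $\sigma\circ G_{j-1}J\ge\sqrt{t_j}$. With probability tending to one, $\|G-G_{j-1}\|\le C\sqrt{t_{j-1}}$. These vectors then satisfy
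$$|(\sqrt{t_j}-\sigma\circ GJ)^+|\le C\sqrt{t_{j-1}N}.$$
Choose $\epsilon$ so that Hamming balls of radius $\epsilon N$ have at most $e^{\delta N}$ points. We choose $t_{j-1}$ so small that Lemma 8 applies with this $\epsilon$ and $\kappa=\sqrt{t_j}$. It gives $\mathcal N(\sigma)\ge e^{-2\delta N}|\mathcal S|/2$, which contradicts (13). Since $n$ is arbitrary, the proposition follows. ∎

### B. The multifractal spectrum

*Proof of Theorem 1.* Put $\tilde\phi(a)=\phi(a^+)-\bar\gamma a^-$. By Proposition 6,
$$\Lambda_N^\beta=\frac1N\log\Big(e^{N\phi(0)}+\sum_\sigma e^{N\tilde\phi(\Phi_\beta(G,\sigma))}\Big)$$
converges in probability to a constant $\Lambda^\beta$. We show that for every $\delta>0$ there is a $\beta$ such that $|\Lambda_N(\phi)-\Lambda^\beta|\le C\delta$ with probability at least $1-C\delta$ for large $N$. Here $C$ depends only on $\phi$ and $\bar\gamma$. This implies convergence in probability.

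By Proposition 10, choose $\beta'$ such that $\Phi_{\beta'}^+-s^+\le\delta$ for all $\sigma$ with probability at least $1-\delta$. For $\beta\ge\beta'$, a non-empty cell then has $0\le s\le\Phi_\beta\le s+\delta$. Hence $\Lambda_N(\phi)\le\Lambda_N^\beta+C\delta$.

It suffices to prove the lower bound for $G'=\sqrt{1-t}\,G+\sqrt tB$, which has the same law as $G$. Take $t$ so small that $\beta'\|G-G'\|\le\delta$ with probability tending to one, and let $s'$ denote the cell entropies of $G'$. Comparing through $\Phi_{\beta'}$, we obtain with probability at least $1-3\delta$
$$|s'(\sigma)^+-\Phi_\beta(G,\sigma)^+|\le3\delta\qquad\text{for all }\sigma.\tag{15}$$

There are three kinds of terms in $\Lambda_N^\beta$. Those with $\Phi_\beta\le-1$ sum to at most $e^{N\phi(0)}$. Those with $\Phi_\beta>3\delta$ correspond by (15) to non-empty cells of $G'$ with almost the same weight. The remaining outputs form a set $\mathcal M$ and contribute at most $|\mathcal M|e^{N(\phi(0)+C\delta)}$. If $|\mathcal M|<e^{2\delta N}$, we are done.

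Otherwise, choose for each $\sigma\in\mathcal M$ a vector $J$ with $|(\sigma\circ GJ)^-|\le2\sqrt N/\beta$. By (12), if $\beta$ is large, one $J$ serves at most $e^{\delta N}$ outputs. We can thus keep at least $e^{-\delta N}|\mathcal M|$ outputs with distinct $J$.

Put $b_J=\sqrt{(1-t)/t}\;\sigma\circ GJ$. By (12) with $u=2K\sqrt t$, the hypothesis of Lemma 9 holds if $t$ is small and then $\beta$ is large. So with probability tending to one, at least $e^{-2\delta N}|\mathcal M|$ of these outputs are realized by $G'$. By (15) they have $s'\le6\delta$. This proves the lower bound.

For $\phi(s)=qs$ with $q\ge0$, the extra term $e^{N\phi(0)}$ is at most the remaining sum. This gives $\tau_N(q)$. Letting $q\to\infty$ gives $\max_\sigma s(\sigma)$.

Finally let $s_0=(1-\alpha)\log2$ and $\phi_\ell(s)=-\ell|s-s_0|$. The number $n_\epsilon$ of cells with $|s-s_0|\le\epsilon$ satisfies
$$n_\epsilon e^{-\ell\epsilon N}\le e^{N\Lambda_N(\phi_\ell)}\le1+n_\epsilon+2^pe^{-\ell\epsilon N}.$$
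The last assertion follows, with $f(\alpha)\log2=\big(\inf_\ell\lim_N\Lambda_N(\phi_\ell)\big)^+$. ∎

### C. Divergence of negative moments

*Proof of Theorem 2.* Apply Proposition 6 with $\phi(a)=qa^+$, and then Proposition 10. We find that
$$N^{-1}\log\sum_\sigma e^{Nqs(\sigma)^+}\tag{16}$$
converges in probability to a finite constant for every real $q$. Letting $q\to-\infty$ shows that $\min_\sigma s(\sigma)^+$ converges in probability to a constant $s_{\min}(\gamma)$.

Adding patterns subdivides the cells, so $s_{\min}$ is non-increasing. The convergence holds along every sequence with $p/N\to\gamma$, so a diagonal argument shows that $s_{\min}$ is continuous. Define
$$\gamma_{VC}=\sup\{\gamma:s_{\min}(\gamma)>0\}.$$
There are only $2^N$ coupling vectors, so $\gamma_{VC}\le1$.

To see that $\gamma_{VC}>0$, use Proposition 10 to fix one $\beta$ for all $p\le N$ such that $s^+\ge\Phi_\beta-1/4$ for all $\sigma$ with probability at least $1/2$. The average of $|GJ|^2$ over $J$ is $|G|^2=p(1+o(1))$. By Jensen's inequality, $\Phi_\beta\ge\log2-2\beta\sqrt\gamma$ for all $\sigma$ with probability tending to one. Hence $s_{\min}(\gamma)>0$ for small $\gamma$.

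If $\gamma<\gamma_{VC}$, then with probability tending to one no cell is empty. Thus $s=s^+$, and (16) gives the convergence of $\tau_N(q)$. This proves (a).

If $\gamma>\gamma'>\gamma_{VC}$, the first $p'=\lfloor\gamma'N\rfloor$ patterns have a cell with at most $e^{o(N)}$ elements. Its output sequence has $2^{p-p'}$ extensions, of which at most $e^{o(N)}$ are realized. This proves (b). Together, (a) and (b) give $d_N/N\to\gamma_{VC}$. ∎

## VII. Summary

For the Ising perceptron with Gaussian patterns and no threshold, we have shown that the quenched distribution of cell sizes has a thermodynamic limit at every loading. This includes the largest cell and the total number of non-empty cells. The entropy of the smallest cell decreases continuously to zero at a sharp loading $\gamma_{VC}$, beyond which exponentially many cells are empty. The negative moments have finite exponential rates below this loading and are infinite above it. They therefore do determine the typical VC dimension, as was hoped in [9].

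The proof does not evaluate these limits. In particular it does not decide whether $\gamma_{VC}=1/2$, or where the replica symmetric curves of [9] are exact. Binary patterns and spherical couplings are not covered.
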